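# A Short Proof of the Half-Approximation Guarantee for Dynamic Assortment Optimization with Reusable Products

Claude

*Autonomous unpublished manuscript*

Rusmevichientong, Sumida and Topaloglu (2020) study dynamic assortment optimization for products that are rented for random durations. Assuming that choices are substitutable and that subsets of feasible assortments are feasible, they show that the greedy policy for certain linear value function approximations earns at least half of the optimal expected revenue. We give a short proof of this theorem, for the same policy and under the same assumptions. We assign a book value to each rented unit and count changes in book value as income, which leaves the total revenue of every policy unchanged. In each period, the expected income of the greedy policy in its worst state is then at least half of the expected income of any policy in its best state. The proof uses no linear program, no optimality equation and no induction on value functions. The argument also covers static policies, observed customer types and the fluid upper bound. It gives a guarantee of $\alpha/(1+\alpha)$ when static assortment problems can be solved only within a factor $\alpha$.

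*Key words:* reusable products, assortment optimization, approximate dynamic programming, reward shaping

## 1. Introduction

A firm that rents out equipment or parking spaces must weigh the fee from the current customer against the business it may lose while the unit is away. When usage durations are random, an optimal policy may depend on the age of every outstanding rental, so the dynamic program has exponentially many states. Rusmevichientong, Sumida and Topaloglu (2020), henceforth RST, avoid this state space by computing linear value function approximations through a backward recursion. Their main result, Theorem 3.2 of their paper, is that the associated greedy policy earns at least half of the optimal expected revenue.

Their proof has two parts. The first bounds the optimal revenue from above by checking that a shift of the approximations is feasible for the linear programming form of the dynamic program (Adelman 2007). The second bounds the value functions of the greedy policy from below by induction. Each part expands a Bellman expression over the state vector, and two auxiliary lemmas deal with negative adjusted revenues. In this paper, we obtain both bounds from one identity.

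**Main Contributions:** We show that the revenue of every policy can be recounted so that, in expectation, an idle unit earns nothing, a newly rented unit earns its adjusted revenue, and a unit already in use earns an amount that does not depend on its age (Section 3.2). Checking this takes one line for each of the three kinds of unit. The theorem then becomes a statement about a single period: the expected income is always at most $2M^t$, and under the greedy policy it is always at least $M^t$, where $M^t$ is the optimal value of a static assortment problem.

Since the identity holds for all policies, it also replaces the separate arguments that RST give for the static policy (Section 4), for multiple customer types (Section 5.1) and for approximate assortment solutions (Section 5.2). In the last case, any constant-factor algorithm for the static problem suffices, whereas RST use an accuracy that tightens with the length of the horizon. We do not revisit their pricing extension or their large-inventory guarantees for non-reusable products.

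**Literature Review:** The model, the policy and the theorem are due to RST. So are the two elementary estimates that we need, namely that unprofitable products can be dropped from an assortment and that the indicator of availability is at least the fraction of units on hand. We derive both where they are used.

The argument closest to ours is that of Baek and Ma (2019), who adapt the approach of RST to prophet inequalities. They split the value of their algorithm into thresholds and surplus, and interchange sums to show that the surplus of a blocked agent has been prepaid through earlier thresholds. A second interchange bounds the prophet. Our lower bound rests on the same idea, that a product is either available or already paid for. Their conflicts, however, form a fixed graph, and their thresholds are computed from the acceptance probabilities of the prophet or of a linear relaxation, so their result concerns a different model and policy. Baek and Ma (2022) give related guarantees for network revenue management with reusable resources.

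Feng, Niazadeh and Saberi (2025) allow random durations and general inventories. They obtain half of the fluid upper bound with a policy that samples from the fluid solution, and they analyze it by an induction together with a factor-revealing linear program. Gong et al. (2022) show that the myopic policy earns half of the optimum when fees and duration distributions do not depend on the customer. With time-varying fees, that policy has no constant guarantee (RST, Appendix C).

Adding the increments of a potential to the rewards is a standard device, known in reinforcement learning as reward shaping (Ng, Harada and Russell 1999). The split into threshold and surplus goes back at least to Samuel-Cahn (1984). Our contribution is to observe that the recursion of RST supplies a potential under which any two policies can be compared period by period, with no relation between their states and no separate analysis of a benchmark.

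**Organization:** Section 2 describes the model. Section 3 specifies the policy and contains the entire proof of the main theorem. Section 4 treats the static and rollout policies, Section 5 gives extensions, and Section 6 concludes.

## 2. Problem Formulation

We work in the model of RST and mostly keep their notation.

**Problem Data:** The products are $\mathcal N=\{1,\dots,n\}$ and the periods are $\mathcal T=\{1,\dots,T\}$. The firm owns $C_i\ge1$ units of product $i$, all initially on hand. In each period, it offers one customer an assortment from a nonempty family $\mathcal F$ of subsets of $\mathcal N$. Offered $S$ in period $t$, the customer selects product $i$ with probability $\phi_i^t(S)$, which is zero for $i\notin S$, and selects nothing with the remaining probability. A rental of product $i$ that starts in period $t$ brings an upfront fee $r_i^t$, plus a fee $\pi_i^s$ in each period $s\in\mathcal T$ of use, including $s=t$.

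Usage durations are independent and are described by hazard rates $\rho_{i,\ell}\in[0,1]$ for $\ell\ge0$. Here, $\rho_{i,\ell}$ is the probability that a rental of product $i$ lasts exactly $\ell+1$ periods, given that it lasts more than $\ell$. The rates are arbitrary, and setting them to zero gives outright sales.

**State and Transition Dynamics:** The state at the start of a period is $\boldsymbol q=(q_{i,\ell})$. The entry $q_{i,0}$ counts the units of product $i$ on hand. For $\ell\ge1$, the entry $q_{i,\ell}$ counts the units of *age* $\ell$, meaning those that have been in use for $\ell$ periods. A customer who selects a product with no units on hand leaves. Thus, given the history through the offer of $S$, a unit of product $i$ is rented in period $t$ with probability $\mathbb 1_{\{q_{i,0}\ge1\}}\,\phi_i^t(S)$. We give this unit age zero. At the end of the period, each rented unit of product $i$ with age $\ell\ge0$ comes back with probability $\rho_{i,\ell}$, and otherwise starts the next period with age $\ell+1$.

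A policy chooses each assortment from the observed history, possibly at random. We write $\mathsf{OPT}$ for the largest total expected revenue of any policy. The following assumption, which is Assumption 2.1 of RST, is in force throughout.

**Assumption 2.1 (Substitutability and Feasibility)** *For all $t\in\mathcal T$ and $i\in S\subseteq S'\subseteq\mathcal N$, we have $\phi_i^t(S)\ge\phi_i^t(S')$. Every subset of a member of $\mathcal F$ belongs to $\mathcal F$.*

## 3. Linear Value Function Approximations

We first recall the construction of RST and then prove its guarantee.

### 3.1 Specification of the Approximations and the Policy

The approximations are $\hat J^t(\boldsymbol q)=\sum_{i\in\mathcal N}\sum_{\ell\ge0}\hat\nu_{i,\ell}^t\,q_{i,\ell}$. Start with $\hat\nu_{i,\ell}^{T+1}=0$. For $t=T,\dots,1$, define the adjusted revenues

$$\Delta_i^t=r_i^t+\pi_i^t-(1-\rho_{i,0})\big(\hat\nu_{i,0}^{t+1}-\hat\nu_{i,1}^{t+1}\big),\tag{1}$$

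let $\hat A^t$ be an optimal solution of the static problem

$$M^t=\max_{S\in\mathcal F}\ \sum_{i\in\mathcal N}\phi_i^t(S)\,\Delta_i^t,\tag{2}$$

and, writing $\delta_i^t=\phi_i^t(\hat A^t)\,\Delta_i^t/C_i$, set

$$\hat\nu_{i,0}^t=\hat\nu_{i,0}^{t+1}+\delta_i^t,\qquad \hat\nu_{i,\ell}^t=\pi_i^t+\rho_{i,\ell}\,\hat\nu_{i,0}^{t+1}+(1-\rho_{i,\ell})\,\hat\nu_{i,\ell+1}^{t+1}\quad(\ell\ge1).\tag{3}$$

By construction, $M^t=\sum_{i\in\mathcal N}C_i\,\delta_i^t$. In state $\boldsymbol q$ at period $t$, the *greedy policy* offers

$$\hat S^t(\boldsymbol q)\in\arg\max_{S\in\mathcal F}\ \sum_{i\in\mathcal N}\mathbb 1_{\{q_{i,0}\ge1\}}\,\phi_i^t(S)\,\Delta_i^t.\tag{4}$$

Ties in (2) and (4) may be broken in any way.

### 3.2 Performance Guarantee Through Book Values

**Theorem 3.1 (Performance of the Greedy Policy; RST)** *Under Assumption 2.1, the greedy policy has total expected revenue at least $\sum_{t\in\mathcal T}M^t$, and every policy has total expected revenue at most $2\sum_{t\in\mathcal T}M^t$. Hence, the greedy policy earns at least $\mathsf{OPT}/2$.*

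Both bounds come from the following identity.

**Lemma 3.2 (Revenue Identity)** *Let $\boldsymbol q^t$ and $S^t$ be the state and the assortment in period $t$ under any policy. The total expected revenue of the policy equals $\sum_{t\in\mathcal T}\mathbb E\{G^t(\boldsymbol q^t,S^t)\}$, where*

$$G^t(\boldsymbol q,S)=\sum_{i\in\mathcal N}\mathbb 1_{\{q_{i,0}\ge1\}}\,\phi_i^t(S)\,\Delta_i^t+\sum_{i\in\mathcal N}(C_i-q_{i,0})\,\delta_i^t.\tag{5}$$

*Proof:* At the start of period $t$, give a unit of product $i$ with age $\ell\ge1$ the *book value* $w_{i,\ell}^t=\hat\nu_{i,\ell}^t-\hat\nu_{i,0}^t$, and give a unit on hand the book value zero. In this notation, (1) and the difference of the two equations in (3) read

$$r_i^t+\pi_i^t+(1-\rho_{i,0})\,w_{i,1}^{t+1}=\Delta_i^t,\qquad \pi_i^t+(1-\rho_{i,\ell})\,w_{i,\ell+1}^{t+1}-w_{i,\ell}^t=\delta_i^t.\tag{6}$$

Define the *income* of a unit in a period as the fees it brings plus the change in its book value. All book values are zero at time $1$, since all units are on hand, and at time $T+1$, since $\hat\nu_{i,\ell}^{T+1}=0$. So total income equals total revenue on every sample path.

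Given the history through the customer's selection in period $t$, a unit of product $i$ is of one of three kinds. The last column below follows from (6).

| Kind of unit | Fees | Expected change in book value | Expected income |
|---|---|---|---|
| On hand and not rented | $0$ | $0$ | $0$ |
| Newly rented | $r_i^t+\pi_i^t$ | $(1-\rho_{i,0})\,w_{i,1}^{t+1}$ | $\Delta_i^t$ |
| In use with age $\ell\ge1$ | $\pi_i^t$ | $(1-\rho_{i,\ell})\,w_{i,\ell+1}^{t+1}-w_{i,\ell}^t$ | $\delta_i^t$ |

Given $\boldsymbol q^t$ and $S^t$, product $i$ has a unit of the second kind with probability $\mathbb 1_{\{q_{i,0}^t\ge1\}}\,\phi_i^t(S^t)$, and it has $C_i-q_{i,0}^t$ units of the third kind. Thus, the conditional expected income in period $t$ is $G^t(\boldsymbol q^t,S^t)$. ■

*Proof of Theorem 3.1:* Fix $t$. For $S\in\mathcal F$, let $S^+=\{i\in S:\Delta_i^t>0\}$. By Assumption 2.1, $S^+$ is feasible and, with $[x]^+=\max\{x,0\}$,

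$$\sum_{i\in\mathcal N}\phi_i^t(S)\,[\Delta_i^t]^+\ \le\ \sum_{i\in\mathcal N}\phi_i^t(S^+)\,\Delta_i^t\ \le\ M^t.\tag{7}$$

For $S=\hat A^t$, this says that $\sum_iC_i\,[\delta_i^t]^+\le\sum_iC_i\,\delta_i^t$, so every $\delta_i^t$ is nonnegative.

The first sum in (5) is at most $M^t$ by (7), and the second is at most $\sum_iC_i\,\delta_i^t=M^t$. Hence, for every state and every feasible assortment,

$$G^t(\boldsymbol q,S)\le2M^t.\tag{8}$$

By (4), the greedy assortment maximizes $G^t(\boldsymbol q,\cdot)$. Since $C_i\,\mathbb 1_{\{q_{i,0}\ge1\}}\ge q_{i,0}$, we have in every state

$$G^t(\boldsymbol q,\hat S^t(\boldsymbol q))\ \ge\ G^t(\boldsymbol q,\hat A^t)\ =\ \sum_{i\in\mathcal N}\big(C_i\,\mathbb 1_{\{q_{i,0}\ge1\}}+C_i-q_{i,0}\big)\,\delta_i^t\ \ge\ M^t.\tag{9}$$

Substituting (8) and (9) into Lemma 3.2 proves the theorem. ■

The proof shows where the factor of two comes from. Product $i$ has a share $C_i\,\delta_i^t$ of $M^t$. If the product is in stock, then offering $\hat A^t$ earns this share from the new customer. If it is out of stock, then its $C_i$ rented units earn the share. No policy can do better than to collect $M^t$ from each of the two sources.

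## 4. The Static and Rollout Policies

The *static policy* of RST offers $\hat A^t$ in period $t$, whatever the state. Their *rollout policy* offers an assortment that maximizes the expected revenue in the current period plus the expected revenue of following the static policy afterwards.

**Corollary 4.1 (Performance of the Static and Rollout Policies)** *Under Assumption 2.1, each of these two policies earns at least $\mathsf{OPT}/2$.*

*Proof:* By (9), we have $G^t(\boldsymbol q,\hat A^t)\ge M^t$, so Lemma 3.2 shows that the static policy earns at least $\sum_tM^t\ge\mathsf{OPT}/2$. For rollout, we use the standard policy improvement property, as RST do. It states that, in a finite Markov decision problem with a finite horizon, a policy that is greedy for the value functions of a fixed Markov policy earns at least as much as that policy (Bertsekas and Tsitsiklis 1996, Section 6.1.3). ■

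## 5. Extensions

We give three further uses of the same accounting. None is needed for Theorem 3.1.

### 5.1 Heterogeneous Customer Types

Suppose that the customer in period $t$ has type $j\in\{1,\dots,m\}$ with probability $p^{t,j}$, independently of the past, and that the firm sees the type before making its offer. The fees, choice probabilities, hazard rates and feasible families may all depend on the type, which we mark by a superscript $j$.

The construction in Section 5.1 of RST keeps one value $\hat\nu_{i,0}^t$ for a unit on hand and uses values $\hat\nu_{i,\ell}^{t,j}$ for units held by type $j$. For each type, it defines $\Delta_i^{t,j}$, $M^{t,j}$, $\hat A^{t,j}$, $\delta_i^{t,j}$, $\hat\nu_{i,\ell}^{t,j}$ and the greedy assortment as in Section 3.1. The only other change is that the first equation in (3) becomes

$$\hat\nu_{i,0}^t=\hat\nu_{i,0}^{t+1}+\sum_{j=1}^m p^{t,j}\,\delta_i^{t,j}.$$

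**Theorem 5.1 (Multiple Types; RST)** *If Assumption 2.1 holds for each type, then the greedy policy earns at least half of the optimal total expected revenue in this model.*

*Proof:* Use the book values $\hat\nu_{i,\ell}^{t,j}-\hat\nu_{i,0}^t$. In the table of Lemma 3.2, a unit newly rented by type $j$ now has expected income $\Delta_i^{t,j}$. A unit already in use has expected income $\hat\nu_{i,0}^t-\hat\nu_{i,0}^{t+1}=\sum_jp^{t,j}\delta_i^{t,j}$, whoever holds it. So, if a policy in state $\boldsymbol q$ would offer $S^j$ to type $j$, its expected income in period $t$ is $\sum_jp^{t,j}\,G^{t,j}(\boldsymbol q,S^j)$, where $G^{t,j}$ is (5) with the data of type $j$. The derivation of (8) and (9) applies to each $G^{t,j}$. Thus, the expected income is at most $2\sum_jp^{t,j}M^{t,j}$ under any policy and at least $\sum_jp^{t,j}M^{t,j}$ under the greedy policy. Summing over $t$ gives the result. ■

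### 5.2 Approximate Solutions of the Static Problem

We return to a single type. Suppose that we can solve (2) only within a factor $\alpha\in(0,1]$. We take such a solution, delete its products with $\Delta_i^t\le0$, and use the result as $\hat A^t$ in the recursion. By Assumption 2.1, the deletion preserves feasibility and does not lower the objective value.

**Theorem 5.2 (Approximate Static Solutions)** *Let Assumption 2.1 hold and let $\hat A^t$ be chosen as above. Consider any policy that always offers a feasible assortment whose objective value in (4) is at least that of $\hat A^t$. This policy earns at least $\frac{\alpha}{1+\alpha}\,\mathsf{OPT}$.*

*Proof:* Lemma 3.2 still holds, because its proof does not use the optimality of $\hat A^t$. Let $L^t=\sum_iC_i\,\delta_i^t$. By construction, $\delta_i^t\ge0$ and $L^t\ge\alpha M^t$. By (7), we have $G^t(\boldsymbol q,S)\le M^t+L^t\le(1+1/\alpha)\,L^t$ for all $\boldsymbol q$ and $S\in\mathcal F$. The calculation in (9) shows that the given policy has $G^t\ge L^t$ in every state. The result follows from Lemma 3.2. ■

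The policy may, for example, offer the better of $\hat A^t$ and an approximate solution of (4). With $\alpha=1/(1+\epsilon)$, the guarantee is $1/(2+\epsilon)$. In comparison, the proof of Theorem 5.1 in RST obtains $1/(2+2\epsilon)$ for $\epsilon\le1$ by solving the static problems within a factor $1/(1+\epsilon/(4T))$.

### 5.3 Comparison with the Fluid Upper Bound

The fluid relaxation in Section 6.1 of RST chooses a probability distribution $z^t$ over $\mathcal F$ for each period. Writing $y_i^t=\sum_{S\in\mathcal F}z^t(S)\,\phi_i^t(S)$ and eliminating the on-hand variables, we can state it as

$$\begin{aligned}Z^*=\max\ \ &\sum_{t\in\mathcal T}\sum_{i\in\mathcal N}\Big[(r_i^t+\pi_i^t)\,y_i^t+\pi_i^t\sum_{\ell\ge1}q_{i,\ell}^t\Big]\\ \text{s.t.}\ \ &q_{i,\ell}^1=0,\quad q_{i,1}^{t+1}=(1-\rho_{i,0})\,y_i^t,\quad q_{i,\ell+1}^{t+1}=(1-\rho_{i,\ell})\,q_{i,\ell}^t,\quad\sum_{k\ge1}q_{i,k}^t\le C_i,\end{aligned}$$

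where the constraints range over $i\in\mathcal N$, $t\in\mathcal T$ and $\ell\ge1$.

**Proposition 5.3 (Fluid Benchmark)** *Under Assumption 2.1, the greedy policy of Section 3.1 earns at least $Z^*/2$.*

*Proof:* Take a feasible solution. Let $R^t$ be the period-$t$ term of its objective, and let $W^t=\sum_i\sum_{\ell\ge1}w_{i,\ell}^t\,q_{i,\ell}^t$. Multiplying the two equations in (6) by $y_i^t$ and $q_{i,\ell}^t$, respectively, and summing gives

$$R^t+W^{t+1}-W^t=\sum_{i\in\mathcal N}y_i^t\,\Delta_i^t+\sum_{i\in\mathcal N}\delta_i^t\sum_{\ell\ge1}q_{i,\ell}^t\ \le\ 2M^t.$$

The inequality uses (2), the capacity constraints and $\delta_i^t\ge0$. Since $W^1=W^{T+1}=0$, summing over $t$ yields $Z^*\le2\sum_tM^t$. The greedy policy earns at least $\sum_tM^t$ by Theorem 3.1. ■

## 6. Conclusions

We proved the half-approximation theorem of RST from one revenue identity and two single-period bounds. The usage durations enter only through the identity, and Assumption 2.1 enters only through inequality (7). The lower bound (9) ignores the income of rented units of products that are still in stock. Since Lemma 3.2 is exact, estimates of this income would give sharper guarantees for particular classes of instances.
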